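\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbf E}
\newcommand{\Lip}{\mathrm{Lip}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}

\title{Vanishing Discount for Semi-Discrete Hamilton--Jacobi--Bellman Equations:
Generic Loss of Correctors in Pinned Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
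We let the discount $\lambda$ tend to zero in the centered artificial-viscosity
scheme for a periodic, controllable optimal control problem in any dimension.
The scheme has a fixed step $h$ and is imposed at every point of the state
space. We assume that the problem is pinned, meaning that its ergodic equation
has a $C^1$ subsolution that is strict off a finite set. The continuous value
functions have bounded oscillation and converge, after normalization, to a
corrector. We prove that for almost every smooth perturbation of the running
cost, drawn from a non-analytic Gaussian ensemble, the scheme has no bounded
corrector for any sufficiently small $h$. If moreover the drift does not depend
on the state and the cost is semiconcave, then for almost every small $h$ the
semi-discrete value has oscillation $\lambda^{-1/3+o(1)}$. Its vanishing
discount rate is then $\lambda^{2/3+o(1)}$, against $O(\lambda)$ for the
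continuous problem. Genericity cannot be dropped. In an analytic pinned example
governed by the almost Mathieu equation, correctors exist for every Diophantine
$h$ when an amplitude parameter is at most $1/2$, and for no small $h$ when it
is larger.
\end{abstract}

\section{Introduction}

The vanishing discount method is the standard route from discounted to
long-run average optimal control. For periodic, controllable problems it is
well understood. The solutions of
\[
\lambda V_\lambda+H(x,\nabla V_\lambda)=0
\]
have bounded oscillation, and $\lambda V_\lambda$ tends to a constant $g$ at
rate $O(\lambda)$ \cite{LPV,Tran}. Moreover, $V_\lambda-g/\lambda$ converges
uniformly to a \emph{corrector}, that is, a solution of $g+H(x,\nabla v)=0$
\cite{DFIZ}.

To make policy iteration well posed for deterministic problems, Tang, Tran and
Zhang \cite{TTZ} combined centered differences with artificial viscosity. Cho
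and Kim \cite{CK} analyzed the stationary version,
\[
\lambda V^h_\lambda+H(x,\nabla_hV^h_\lambda)=Nh\Delta_hV^h_\lambda ,
\qquad x\in\R^d,
\]
and named the undiscounted case as a direction for further work. They stress
that the state space is not discretized: the equation holds at every $x$. The
same formulation underlies grid-free neural solvers \cite{KKCK}, in which $h$
is a free parameter.

For periodic data, this formulation makes the arithmetic of $h$ relevant. A
rational step splits the torus into finite grids that do not interact, and
these may have different average costs. An irrational step makes every grid
dense and leaves a single average cost, so it appears to remove the difficulty.
We ask whether any small step gives a scheme that has a corrector, and how
$V^h_\lambda$ behaves as $\lambda\downarrow0$ if none does.

We obtain three results for \emph{pinned} problems, those whose ergodic
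equation has a $C^1$ subsolution that is strict off a finite set. The basic
example is $\dot x=a$ with cost $q(x)+\frac12|a|^2$, where $q$ has finitely
many minimizers.

First, for almost every Gaussian perturbation of the cost
(Assumption~\ref{ass:G}) for which the problem is pinned, the scheme has no
bounded corrector for any sufficiently small step (Theorem~\ref{thm:main}). For
small irrational $h$, the discrete gradient used in policy improvement retains,
as $\lambda\downarrow0$, an $L^1$ error bounded below independently of $h$
(Corollary~\ref{cor:grad}).

Second, for the same costs and almost every small $h$, the oscillation of
$V^h_\lambda$ is at least $\lambda^{-1/3+o(1)}$. If the drift does not depend
on the state and the cost is semiconcave, then in every dimension
\[
\osc V^h_\lambda=\lambda^{-1/3+o(1)}\qquad(\lambda\downarrow0).
\]

Third, exceptional costs exist. We exhibit an analytic one-dimensional family
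in which, for small Diophantine steps, the existence of a corrector changes at
an explicit parameter value (Theorem~\ref{thm:amo}).

For irrational $h$, the scheme on one grid is a Bellman equation with
quasi-periodic coefficients, so the closest earlier work concerns
homogenization. Our proofs of the convergence of $\lambda V_\lambda^h$ and of
the upper bounds adapt the almost periodic arguments of \cite{Ishii,ACS}. Lions
and Souganidis \cite{LS} showed that correctors can fail to exist outside the
periodic setting. Polynomial rates for one-dimensional first-order equations
with quasi-periodic potentials appear in \cite{HTZ}. The preprint \cite{QP}
gives a vanishing discount rate in one dimension, together with a potential
attaining it. In our setting the data are periodic and the discretization alone
creates the obstruction. The lower bound holds for typical costs and in any
dimension.

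The lower bound borrows two ideas. One is the multiscale analysis of Anderson
localization \cite{FS,vDK}. For linear quasi-periodic operators at strong
coupling, Bjerkl\"ov \cite{Bj} studied the bottom of the spectrum, and
Chulaevsky and Sodin \cite{CS} proved localization for Gaussian sampling
functions. The other is that generic costs have few minimizing measures, due to
Ma\~n\'e \cite{Mane} and to Bernard and Contreras \cite{BC}. We use a
quantitative form of the second idea in place of the eigenvalue estimates
needed by the first. This handles a nonlinear equation, needs no large
coupling, and gives nonexistence without a Diophantine condition.

Section~\ref{sec:setup} states the assumptions, and Section~\ref{sec:struct}
proves the upper bounds. Section~\ref{sec:traps} shows that boxes which trap
the optimal Markov chain are rare. Section~\ref{sec:div} deduces the main
theorem, and Section~\ref{sec:amo} treats the analytic example.

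\section{Problem setup}\label{sec:setup}

\subsection{Periodic discounted control}

We consider the dynamics $\dot x=f(x,a)$, $a\in A$, with running cost $c$ and
Hamiltonian
\[
H(x,p):=\sup_{a\in A}\{-c(x,a)-f(x,a)\cdot p\}.
\]

\begin{assumption}\label{ass:A}
The following hold throughout.
\begin{enumerate}[label=(A\arabic*)]
\item $A\subset\R^m$ is nonempty and compact. The functions $f,c$ are bounded,
Lipschitz, and $\Z^d$-periodic in $x$.
\item For some $\rho>0$, the convex hull of $f(x,A)$ contains
$\{|z|\le\rho\}$ for every $x$.
\item The viscosity coefficient $N\ge\max\{1,\|f\|_\infty/2\}$ is fixed.
\end{enumerate}
\end{assumption}

It follows that
\begin{equation}\label{eq:coer}
H(x,p)\ge\rho|p|-\|c\|_\infty,\qquad \rho\le2N .
\end{equation}
The continuous value functions $V_\lambda$ are therefore equi-Lipschitz, and
$\|\lambda V_\lambda-g\|_\infty\le C\lambda$ for a constant $g$
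\cite{LPV,Tran}.

\begin{definition}\label{def:pinned}
The problem is \emph{pinned} if there are $w\in C^1(\T^d)$ and a nonempty
finite set $Z\subset\T^d$ such that $g+H(x,\nabla w(x))<0$ for all $x\notin Z$.
\end{definition}

The next condition is used only for upper bounds:
\begin{equation}\label{eq:S}
f=f(a),\qquad c(x+z,a)+c(x-z,a)-2c(x,a)\le C|z|^2\quad\text{for all }x,z,a.
\tag{S}
\end{equation}

Let $\psi_k(x):=\cos(2\pi k\cdot x)+\sin(2\pi k\cdot x)$ for $k\in\Z^d$. These
functions form an orthonormal basis of $L^2(\T^d)$.

\begin{assumption}\label{ass:G}
The cost is $c(x,a)=c_0(x,a)+\xi(x)$, where $c_0$ is deterministic and
satisfies (A1), and $\xi=\sum_k\sigma_k\xi_k\psi_k$. The $\xi_k$ are
independent standard Gaussian variables, and for some $\sigma_*>0$,
\[
\sigma_k\ge\sigma_*\exp(-|k|^{1/20}),\qquad \sum_k\sigma_k|k|^2<\infty .
\]
\end{assumption}

Almost surely $\xi\in C^2$, so \eqref{eq:S} passes from $c_0$ to $c$. If
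$\sigma_k=\sigma_*\exp(-|k|^{1/20})$, then $\xi\in C^\infty$. The amplitude
$\sigma_*$ may be arbitrarily small.

\begin{remark}[quadratic control cost]\label{rem:quad}
Let $f(x,a)=a$, let $A$ be a compact convex neighborhood of $0$, and let
$c_0=q(x)+\phi(a)$ with $\phi\ge\phi(0)=0$, for instance
$\phi(a)=\frac12|a|^2$. Then $g=\min(q+\xi)$ and $H(x,0)=-(q+\xi)(x)$.
The map $t\mapsto\min(q+\xi+t\psi_k)$ is concave, hence almost surely
differentiable at $0$. This forces every $\psi_k$ to be constant on the set of
minimizers of $q+\xi$, which is therefore a single point. So the problem is
almost surely pinned, with $w=0$. It satisfies \eqref{eq:S} if $q$ is
semiconcave.
\end{remark}

\subsection{Notation and semi-discrete operators}

Distances and diameters in $\Z^d$, $\R^d$ and $\T^d$, and Lipschitz constants
on $\Z^d$, refer to the maximum norm $|\cdot|_\infty$. We write
$\|t\|_\T:=\dist(t,\Z)$, $\osc u:=\sup u-\inf u$,
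$\|\varphi\|_\Lip:=\|\varphi\|_\infty+\Lip(\varphi)$, and
$\mu(\varphi):=\int\varphi\,d\mu$. A number $h$ is \emph{Diophantine} if
$\inf_{n\ge1}n^\tau\|nh\|_\T>0$ for some $\tau$. It is of \emph{Roth type} if
this holds for every $\tau>1$. Almost every $h$ is of Roth type.

For $h\in(0,1)$ set
\[
(\nabla_hu)_i(x):=\frac{u(x+he_i)-u(x-he_i)}{2h},\qquad
\Delta_hu(x):=\sum_{i=1}^d\frac{u(x+he_i)-2u(x)+u(x-he_i)}{h^2}.
\]
We write $\nabla_1,\Delta_1$ for the same operators on $\Z^d$ with unit step.
With $G_h[u]:=H(x,\nabla_hu)-Nh\Delta_hu$, the scheme reads
\begin{equation}\label{eq:scheme}
\lambda V^h_\lambda+G_h[V^h_\lambda]=0\qquad\text{in }\R^d .
\end{equation}

By (A3), $G_h$ is monotone: if $u-v$ is at least as large at $x$ as at the
points $x\pm he_i$, then $G_h[u](x)\ge G_h[v](x)$. Equation \eqref{eq:scheme}
is the fixed-point equation of an order-preserving contraction in the supremum
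norm \cite[Section~4]{CK}. Hence bounded subsolutions lie below bounded
supersolutions, on $\R^d$ and on each grid $x_0+h\Z^d$. The unique bounded
solution is continuous and periodic, and
$\|\lambda V^h_\lambda\|_\infty\le\|c\|_\infty$.

\subsection{The ergodic equation and its obstruction}

A \emph{bounded corrector} is a bounded function $v$ that satisfies
\begin{equation}\label{eq:erg}
\gamma+G_h[v]=0
\end{equation}
at every point of $\R^d$, for some constant $\gamma$.

The following heuristic explains the exponent $1/3$ and is not used in the
proofs. The grid meets each periodic copy of a point of $Z$ with a different
offset. The cost of staying near that copy depends slightly on the offset. By
travelling $n$ steps, at a price proportional to $n$, the controller can bring
the offset within about $1/n$ of its best value. The remaining discounted
excess cost is of order $n^{-2}/\lambda$. The two terms balance at
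$n=\lambda^{-1/3}$. The difficulty is that the artificial viscosity also moves
the state between copies and might average the offsets out.
Section~\ref{sec:amo} shows that a corrector can indeed survive.

\section{Structural properties of the semi-discrete operator}\label{sec:struct}

\subsection{Regularity along and across grids}

\begin{lemma}\label{lem:lip}
Let $u$ be bounded and satisfy $G_h[u]\le\|c\|_\infty$. Then
\[
|u(x+hj)-u(x)|\le C_0h|j|_\infty\qquad(x\in\R^d,\ j\in\Z^d),
\]
where $C_0=C(d,N,\rho)(1+\|c\|_\infty)$. In particular, this holds for
$u=V^h_\lambda$.
\end{lemma}

\begin{proof}
By \eqref{eq:coer}, the operator $\mathcal M[U]:=\rho|\nabla_1U|-N\Delta_1U$ is
monotone, and $U(j):=u(x+hj)/h$ satisfies $\mathcal M[U]\le2\|c\|_\infty$.

Let $\Phi_1(j):=-(2d)^{-|j|_1}$. Every $j\ne0$ has a neighbor at which $\Phi_1$
equals $2d\,\Phi_1(j)$, so $\Delta_1\Phi_1(j)<0$. The $i$th components of
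$\nabla_1\Phi_1$ and of $\nabla_1|\cdot|$ both have the sign of $j_i$. Hence,
for $K>0$, the function $\Phi:=|\cdot|+K\Phi_1$ satisfies
\[
\mathcal M[\Phi]\ge\mathcal M[\,|\cdot|\,]-KN\Delta_1\Phi_1 .
\]
The first term on the right tends to $\rho$ at infinity. We can therefore fix
$K$ so that $\mathcal M[\Phi]\ge\rho/2$ off the origin.

Let $t:=(4\|c\|_\infty+1)/\rho$. The function $U-t\Phi$ attains its maximum,
and by monotonicity it can do so only at $0$. Thus
$U(\pm e_i)-U(0)\le t(\Phi(e_1)-\Phi(0))$. Since $x$ is arbitrary, the claim
follows.
\end{proof}

\begin{proposition}\label{prop:upper}
Let $s=1$, or $s=2$ if \eqref{eq:S} holds, and set
$\varepsilon_n:=\max_t\min_{|l|\le n}\|t-lh\|_\T$. Then
\begin{equation}\label{eq:upper}
\osc V^h_\lambda\le C\bigl(nh+\varepsilon_n^s/\lambda\bigr)\qquad(n\ge1),
\end{equation}
with $C$ independent of $n,h,\lambda$. If $h$ is of Roth type, then
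$\osc V^h_\lambda\le\lambda^{-1/(s+1)+o(1)}$ as $\lambda\downarrow0$.
\end{proposition}

\begin{proof}
Write $V=V^h_\lambda$. Lemma~\ref{lem:lip} bounds $\nabla_hV$, so
$V(\cdot+z)-C|z|/\lambda$ is a subsolution of \eqref{eq:scheme}. Thus
$\Lip(V)\le C/\lambda$. Under \eqref{eq:S}, the function
$\frac12(V(\cdot+z)+V(\cdot-z))-C|z|^2/\lambda$ is also a subsolution, so it
lies below $V$. In both cases, a minimum point $x_*$ of $V$ satisfies
\[
V(x_*+z)-V(x_*)\le C|z|^s/\lambda .
\]
Every point of $\T^d$ has the form $x_*+z+hj$ with $|j|_\infty\le n$ and
$|z|_\infty\le\varepsilon_n$. Lemma~\ref{lem:lip} now gives \eqref{eq:upper}.

Dirichlet's theorem gives coprime $p,q$ with $1\le q\le n$ and $|qh-p|<1/n$,
whence $\varepsilon_n\le2/q$. If $h$ is of Roth type, then $q\ge n^{1-o(1)}$.
It remains to take $n=\lceil\lambda^{-1/(s+1)}\rceil$.
\end{proof}

\subsection{The average cost}

\begin{proposition}\label{prop:gain}
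The limit $g^h(x):=\lim_{\lambda\downarrow0}\lambda V^h_\lambda(x)$ exists for
every $h$ and $x$. Moreover:
\begin{enumerate}[label=(\roman*)]
\item If $h$ is irrational, then $g^h$ is constant, and
\[
\tfrac12\lambda\osc V^h_\lambda\le\|\lambda V^h_\lambda-g^h\|_\infty
\le\lambda\osc V^h_\lambda\to0\qquad(\lambda\downarrow0).
\]
\item $\|g^h-g\|_\infty\to0$ as $h\downarrow0$.
\item If a bounded corrector exists, then $g^h\equiv\gamma$ and
$\sup_\lambda\osc V^h_\lambda<\infty$. For irrational $h$, a bounded solution
of \eqref{eq:erg} on a single grid $x_0+h\Z^d$ gives the same conclusion.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $K$ be the closure of $x+h\Z^d$ in $\T^d$. At a maximum point of
$V^h_\lambda-V^h_{\lambda'}$ on $K$, monotonicity gives
$\lambda V^h_\lambda\le\lambda'V^h_{\lambda'}$. So the intervals
$[\min_K\lambda V^h_\lambda,\max_K\lambda V^h_\lambda]$ meet pairwise, and
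therefore have a common point. Their lengths tend to zero, by
Lemma~\ref{lem:lip} if $h$ is rational and by \eqref{eq:upper} otherwise. This
proves that $g^h(x)$ exists and lies in all these intervals. It also proves
(i), since $K=\T^d$ for irrational $h$.

For fixed $\lambda$, the scheme is monotone, stable and consistent, so
$V^h_\lambda\to V_\lambda$ uniformly as $h\downarrow0$ \cite{BS}. Since
$\|g^h-g\|_\infty\le\|\lambda V^h_\lambda-g\|_\infty$, we obtain
$\limsup_{h\downarrow0}\|g^h-g\|_\infty\le C\lambda$ for every $\lambda$. This
is (ii).

Finally, $v+\gamma/\lambda\pm\|v\|_\infty$ are a supersolution and a
subsolution of \eqref{eq:scheme}. Hence
$|V^h_\lambda-\gamma/\lambda|\le2\|v\|_\infty$ on the domain of $v$. A grid
with irrational step is dense in $\T^d$, so (iii) follows.
\end{proof}

We write $g^h[c]$ when the cost varies. By comparison,
$\varphi\mapsto g^h[c+\varphi]$ is $1$-Lipschitz in the supremum norm. It is
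also concave, because the average of two solutions is a subsolution for the
averaged cost.

\section{Traps of the optimal Markov chain}\label{sec:traps}

\subsection{Traps and nearly optimal measures}

Let $h$ be irrational, and set
\[
\delta:=\lambda(1+\osc V^h_\lambda).
\]
Then $\|\lambda V^h_\lambda-g^h\|_\infty\le\delta$, and $\delta\to0$ as
$\lambda\downarrow0$.

Fix $x_0\in\R^d$ and put $x_j:=x_0+hj$. Choose any minimizer $a_j$ of
$c(x_j,\cdot)+f(x_j,\cdot)\cdot\nabla_hV^h_\lambda(x_j)$. The \emph{optimal
chain} $(X_n)$ on $\Z^d$ has transition probabilities
\[
P(j,j\pm e_i):=\frac1{2d}\pm\frac{f_i(x_j,a_j)}{4dN},
\]
so that
\begin{equation}\label{eq:gen}
2dN\,(PU-U)(j)=f(x_j,a_j)\cdot\nabla_1U(j)+N\Delta_1U(j).
\end{equation}
We write $\E_j$ for expectation when $X_0=j$. All estimates below are uniform
in $x_0$ and in the choice of minimizers.

The box of radius $L\in\mathbb N$ and center $j$ is
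$Q_L(j):=\{i\in\Z^d:|i-j|_\infty<L\}$. The \emph{image} of a box $Q$ is the set
$\{x_i:i\in Q\}\subset\T^d$, and $\tau_Q$ is the exit time from $Q$. A box $Q$
of radius $L$ is a \emph{trap} if
\[
\max_{i\in Q}\E_i\tau_Q>e^{\sqrt L}.
\]
The next lemma says that a trap carries an approximate supergradient of the
average cost.

\begin{lemma}\label{lem:super}
Let $Q=Q_L(j)$ be a trap. There is a probability measure $\mu$ on its image
such that
\begin{equation}\label{eq:super}
g^{h'}[c+\varphi]\le g^h[c]+\mu(\varphi)+\delta
+C_1L(1+\|\varphi\|_\Lip)\bigl(e^{-\sqrt L}+|h-h'|\bigr)
\end{equation}
for all Lipschitz $\varphi:\T^d\to\R$ and all irrational $h'\in(0,1)$. The
constant $C_1$ depends on $c$ only through an upper bound for
$\|c\|_\infty+\Lip_x(c)$.
\end{lemma}

\begin{proof}
Choose $i_0\in Q$ and $n$ such that $\tau:=\min\{\tau_Q,n\}$ satisfies
$\E_{i_0}\tau>e^{\sqrt L}$. Set
\[
\nu(i):=\frac{\E_{i_0}\#\{k<\tau:X_k=i\}}{\E_{i_0}\tau},
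\]
and let $\mu$ give mass $\nu(i)$ to $x_i$.

Let $V'$ solve the scheme with cost $c+\varphi$, step $h'$ and discount
$\lambda'$. Put
\[
x_i':=x_j+h'(i-j),\qquad U(i):=V^h_\lambda(x_i)/h,\qquad U'(i):=V'(x_i')/h'.
\]
By Lemma~\ref{lem:lip}, $U$ and $U'$ have Lipschitz constant at most
$C(1+\|\varphi\|_\infty)$. The control $a_i$ is optimal in the equation for
$V^h_\lambda$ and admissible in the equation for $V'$. Thus, for $i\in Q$,
\begin{align*}
2dN(PU-U)(i)&=\lambda V^h_\lambda(x_i)-c(x_i,a_i),\\
2dN(PU'-U')(i)&\ge\lambda'V'(x_i')-c(x_i,a_i)-\varphi(x_i)
-CL(1+\|\varphi\|_\Lip)|h-h'| .
\end{align*}
Dynkin's formula for $D:=U'-U$ gives
\[
\sum_i\nu(i)(PD-D)(i)=\frac{\E_{i_0}D(X_\tau)-D(i_0)}{\E_{i_0}\tau}
\le CL(1+\|\varphi\|_\infty)e^{-\sqrt L}.
\]
We combine these three relations and let $\lambda'\downarrow0$, using
Proposition~\ref{prop:gain}(i).
\end{proof}

The measure $\mu$ has an atom of mass at least $(2L)^{-d}$. We detect this atom
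with cutoff functions, measured in the norm
\[
\|\varphi\|_*:=\sum_k\exp(2|k|^{1/20})\,|\hat\varphi(k)| .
\]
The coefficients of $\varphi$ in the basis $(\psi_k)$ satisfy
$|\varphi_k|\le\sqrt2|\hat\varphi(k)|$. So the Cameron--Martin norm
$(\sum_k\varphi_k^2/\sigma_k^2)^{1/2}$ is at most $C\|\varphi\|_*$.

\begin{lemma}\label{lem:bump}
Let $L\ge2$, $r:=L^{-3}$ and $y\in\T^d$. There is a smooth function
$\chi_y:\T^d\to[0,1]$ that equals $1$ within distance $r/4$ of $y$, vanishes at
distance at least $r/2$ from $y$, and satisfies
$\|\chi_y\|_*\le\exp(CL^{1/6})$.
\end{lemma}

\begin{proof}
Take a cutoff $\chi$ on $\R^d$ with the stated shape for $r=1$, $y=0$, in a
Gevrey class of order between $1$ and $2$. Then
$|\hat\chi(z)|\le C\exp(-|z|^{1/2})$. Let $\chi_y$ be the periodization of
$\chi((\cdot-y)/r)$, so that $|\hat\chi_y(k)|\le Cr^d\exp(-(r|k|)^{1/2})$.
Young's inequality with exponents $10$ and $10/9$ gives
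\[
2|k|^{1/20}\le\tfrac12(r|k|)^{1/2}+Cr^{-1/18}.
\]
Summing over $k$ proves the bound.
\end{proof}

\subsection{Separation of traps}

Our first separation estimate holds for all irrational steps at once.

\begin{proposition}\label{prop:three}
Under Assumption~\ref{ass:G}, almost surely there is $L_*$ with the following
property. Let $L\ge L_*$, let $h\in(0,1)$ be irrational, and suppose that
$\delta\le e^{-\sqrt L}$. Then among any three traps of radius $L$, two have
images at distance at most $L^{-3}$.
\end{proposition}

\begin{proof}
It suffices to work on the event $\|\xi\|_\Lip\le n$, for each fixed $n$. Fix
$L$ and let $r=L^{-3}$. Cover $(0,1)$ by $\lceil e^{\sqrt L}\rceil$ intervals
$I$ of length $e^{-\sqrt L}$. Let $\Gamma\subset\T^d$ be the grid of mesh
$r/4$.

Given $I$ and $y_1,y_2\in\Gamma$, write $\chi_i=\chi_{y_i}$. Let $\mathcal E$
be the set of functions $\xi$ with $\|\xi\|_\Lip\le n$ for which there are an
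irrational $h\in I$ and probability measures $\mu_0,\mu_1,\mu_2$ such that:
\begin{itemize}
\item each $\mu_l$ satisfies \eqref{eq:super} for $c=c_0+\xi$, with
$C_1=C_1(n)$ and with $e^{-\sqrt L}$ in place of $\delta$;
\item for $i=1,2$, we have $\mu_i(\chi_i)\ge(2L)^{-d}$, and $\mu_l(\chi_i)=0$
for $l\ne i$.
\end{itemize}
If three traps have images at mutual distance greater than $r$, then $\xi$ lies
in one of these sets. Indeed, take the measures of Lemma~\ref{lem:super}, and
choose $y_i$ within $r/4$ of the heaviest atom of $\mu_i$.

Let $\xi,\xi'\in\mathcal E$, with measures $\mu_l$ and $\mu_l'$. Apply
\eqref{eq:super} at $\xi$ with $\varphi=\xi'-\xi$, and at $\xi'$ with
$\varphi=\xi-\xi'$, each time taking for $h'$ the step of the other function.
The average costs cancel when we add the two inequalities, leaving
\[
\mu_l(\xi'-\xi)-\mu'_{l'}(\xi'-\xi)\ge-\epsilon,
\qquad \epsilon:=C_nLe^{-\sqrt L}.
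\]
The choices $(l,l')=(i,0)$ and $(l,l')=(0,i)$ give, for all real $t_1,t_2$,
\begin{equation}\label{eq:slice}
|t_i|\le(2L)^d\bigl(\epsilon+2\|\xi'-\xi-t_1\chi_1-t_2\chi_2\|_\infty\bigr),
\qquad i=1,2 .
\end{equation}
This inequality extends to the closure $\overline{\mathcal E}$ in $C(\T^d)$.

If $\mathcal E$ is nonempty, then $\chi_1,\chi_2$ are linearly independent.
Orthogonal projection in the Cameron--Martin space writes the Gaussian field as
$\xi^\perp+t_1\chi_1+t_2\chi_2$. Here $(t_1,t_2)$ is independent of
$\xi^\perp$, and its covariance is the inverse of the Gram matrix of
$\chi_1,\chi_2$. Its density is therefore at most
$C\|\chi_1\|_*\|\chi_2\|_*$. For fixed $\xi^\perp$, \eqref{eq:slice} confines
the pairs $(t_1,t_2)$ that lead to $\overline{\mathcal E}$ to a square of side
$(2L)^d\epsilon$. Hence
\[
\mathbb P(\xi\in\overline{\mathcal E})\le C_nL^{2d+2}\exp(-2\sqrt L+CL^{1/6}).
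\]
There are $\lceil e^{\sqrt L}\rceil(4L^3)^{2d}$ choices of $(I,y_1,y_2)$. The
total probability is summable in $L$, and the Borel--Cantelli lemma completes
the proof.
\end{proof}

The second estimate holds only for almost every step, but it has the
square-root dependence on $\delta$ needed for the sharp exponent.

\begin{proposition}\label{prop:two}
Under Assumption~\ref{ass:G}, almost surely the following holds for almost
every $h$. Let $L$ be sufficiently large, depending on $h$ and $\xi$, and
suppose that $e^{-\sqrt L}\le\delta\le1$. If $Q_L(j)$ and $Q_L(j')$ are traps,
then there is an integer $n$ with
\[
|n-(j-j')\cdot e_1|\le2L,\qquad \|nh\|_\T\le\exp(L^{1/5})\sqrt\delta .
\]
\end{proposition}

\begin{proof}
Fix an irrational $h$. Set $F_k(t):=g^h[c+t\psi_k]$ and
\[
\Theta_k:=\sup_{0<t\le1}t^{-2}\bigl(2F_k(0)-F_k(t)-F_k(-t)\bigr).
\]
Condition on all Gaussian variables except $\xi_k$. As a function of the
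coefficient of $\psi_k$, the average cost is concave and $\sqrt2$-Lipschitz.
Minus its second derivative is thus a positive measure of mass at most
$2\sqrt2$. The number $\Theta_k$ is at most twice the Hardy--Littlewood maximal
function of this measure, evaluated at $\sigma_k\xi_k$. The weak type
inequality gives $\mathbb P(\Theta_k>M)\le C/(\sigma_kM)$. By the
Borel--Cantelli lemma, almost surely
\begin{equation}\label{eq:theta}
\sup_k\Theta_k\exp(-2|k|^{1/20})<\infty .
\end{equation}
The map $(h,\xi)\mapsto g^h[c_0+\xi]$ is Borel, being an iterated limit of
rescaled Picard iterates. By Fubini's theorem, almost surely \eqref{eq:theta}
holds for almost every $h$. Fix such an $h$ of Roth type. The constants below
may depend on $h$ and $\xi$.

Let $\mu,\mu'$ be the measures of the two traps. Apply \eqref{eq:super} with
$h'=h$, taking $\varphi=\sqrt\delta\,\psi_k$ for one measure and
$\varphi=-\sqrt\delta\,\psi_k$ for the other. Adding, and then exchanging the
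two measures, we find
\[
|\mu(\psi_k)-\mu'(\psi_k)|\le\bigl(\Theta_k+CL(1+|k|)\bigr)\sqrt\delta .
\]
Together with \eqref{eq:theta}, this gives
\begin{equation}\label{eq:close}
|\mu(\varphi)-\mu'(\varphi)|\le CL\sqrt\delta\,\|\varphi\|_* .
\end{equation}

Let $y=x_i$, with $i\in Q_L(j)$, be the heaviest atom of $\mu$. For large $L$
we have $\|lh\|_\T>L^{-3}$ whenever $1\le l\le2L$. So the set $\{\chi_y>0\}$
contains at most one point of each of the two images.

Suppose it contains no point of the second image. Then \eqref{eq:close} with
$\varphi=\chi_y$ gives $\exp(L^{1/5})\sqrt\delta\ge1$ for large $L$, and the
claim is trivial.

Otherwise, let $y'=x_{i'}$ be that point, and take
$\varphi(x):=\chi_y(x)\sin(2\pi(x-y')\cdot e_1)$. Then $\mu'(\varphi)=0$ and
$\|\varphi\|_*\le e^2\|\chi_y\|_*$. With $n:=(i-i')\cdot e_1$, we also have
$|\mu(\varphi)|\ge4(2L)^{-d}\|nh\|_\T$. The claim follows from \eqref{eq:close}
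and Lemma~\ref{lem:bump}.
\end{proof}

\section{Divergence results}\label{sec:div}

We now show that the value decreases at a linear rate across large boxes that
are not traps. Since traps are rare, this forces a large oscillation.

\subsection{Multiscale descent}

\begin{lemma}\label{lem:cross}
Suppose that $Q=Q_L(j)$ is not a trap. Let $\ell\in\mathbb N$, let
$W:\Z^d\to\R$ be $\Lambda$-Lipschitz, and let $B\subset Q$ be the union of two
disjoint, possibly empty, sets of diameter at most $b$. Assume that for every
$i\in Q\setminus B$, the chain started at $i$ leaves $Q_\ell(i)$ almost surely,
and
\[
\E_i\exp\bigl(W(X_{\tau_{Q_\ell(i)}})-W(i)\bigr)\le1 .
\]
Then
\[
\E_j\exp\bigl(W(X_{\tau_Q})-W(j)\bigr)
\le\exp\bigl(2\sqrt L+2\Lambda(b+1+\ell)\bigr).
\]
\end{lemma}

\begin{proof}
Put $T_0:=0$ and $Y_n:=X_{T_n}$. While $T_n<\tau_Q$, define $T_{n+1}$ as
follows. If $Y_n\in B$, let $T_{n+1}:=T_n+1$. Otherwise let $T_{n+1}$ be the
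first time after $T_n$ at which the chain leaves $Q_\ell(Y_n)$. Let $S$ be the
first index with $T_S\ge\tau_Q$. Then $S\le\tau_Q$, and both $Y_S$ and
$X_{\tau_Q}$ lie within distance $\ell$ of $Y_{S-1}$.

Let $s$ be the first index $n<S$ with $Y_n\in B$, and set $s:=S$ if there is
none. If $s<S$, let $t<S$ be the last index at which $Y$ is in the same part of
$B$ as $Y_s$. Delete the indices $s,\dots,t$, and repeat the procedure from
$t+1$. At most two blocks are deleted, and $Y$ moves by at most $b+1$ across
each. Therefore
\[
\exp\bigl(W(X_{\tau_Q})-W(j)\bigr)\le e^{2\Lambda(b+1+\ell)}\,\Pi,
\]
where $\Pi$ is the product of $\exp(W(Y_{n+1})-W(Y_n))$ over the remaining
indices $n<S$.

Since $t$ is not a stopping time, we sum over its possible values. Set
$M:=\exp(W(Y_s)-W(Y_0))$, and define
\[
\Pi_0:=M,\qquad
\Pi_{p+1}:=M\Bigl(\mathbf 1_{\{s=S\}}+\sum_{s\le n<S}\Pi_p^{(n+1)}\Bigr).
\]
Here $\Pi_p^{(n)}$ is $\Pi_p$ evaluated on the path $X_{T_n+\cdot}$ if $n<S$,
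and $\Pi_p^{(S)}:=1$. By induction, $\Pi\le\Pi_p$ whenever at most $p$ blocks
are deleted. Thus $\Pi\le\Pi_2$.

By hypothesis, $\exp W(Y_{\min\{n,s\}})$ is a supermartingale, so $\E_iM\le1$
for all $i\in Q$. Suppose that $\max_{i\in Q}\E_i\Pi_p\le e^{p\sqrt L}$. By the
strong Markov property at $T_{n+1}$, each term of the sum has conditional
expectation at most $e^{p\sqrt L}$. Given the path up to time $T_s$, the
expected number of terms is at most $e^{\sqrt L}$, because $Q$ is not a trap.
Hence $\max_{i\in Q}\E_i\Pi_{p+1}\le e^{(p+1)\sqrt L}$. In particular,
$\E_j\Pi\le e^{2\sqrt L}$.
\end{proof}

For a pinned problem, with $w$ as in Definition~\ref{def:pinned}, we now write
\[
U(j):=\frac{(V^h_\lambda-w)(x_j)}h .
\]
By Lemma~\ref{lem:lip}, $U$ is $C_2$-Lipschitz, with $C_2\ge1$ independent of
$h$ and $\lambda$.

\begin{proposition}\label{prop:descent}
Suppose that the problem is pinned and that the conclusion of
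Proposition~\ref{prop:three} holds. There are $R,\kappa,h_0>0$ with the
following property. For each irrational $h<h_0$ there are integers
$L_0=\lceil R/h\rceil$ and $L_{k+1}\ge L_k^2$, independent of $\lambda$, such
that whenever $\delta\le\exp(-\sqrt{L_k})$:
\begin{enumerate}[label=(\alph*)]
\item in each box of radius $L_{k+1}$, at most half of the sites are centers of
traps of radius $L_k$;
\item if $Q_{L_{k+1}}(j)$ is not a trap, then
$U(j')\le U(j)-\kappa L_{k+1}$ for some $j'$ with $|j'-j|_\infty=L_{k+1}$.
\end{enumerate}
If $h$ is of Roth type, then $L_{k+1}\le L_k^{2+o(1)}$ as $k\to\infty$.
\end{proposition}

\begin{proof}
We prove, for suitable constants $\theta$ and $m_k$, that
\begin{equation}\label{eq:desc}
\E_j\exp\bigl(\theta(U(X_{\tau_Q})-U(j))\bigr)\le e^{-m_kL_k}
\quad\text{whenever $Q=Q_{L_k}(j)$ is not a trap.}
\end{equation}
We decrease $h_0$ finitely many times. In particular, we require
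$L_0\ge\max\{L_*,1000\}$.

\smallskip
\emph{Step 1: the initial scale.}
View $Z$ as a periodic subset of $\R^d$, and choose $R$ so that its points are
more than $4R$ apart. Let $\zeta(x):=-(g+H(x,\nabla w(x)))/(2dN)$. Define, in
this order, the positive constants
\[
\zeta_1:=\min_{\dist(\cdot,Z)\ge R/4}\zeta,\qquad
\eta:=\frac{\zeta_1}{32(C_2+\zeta_1)},\qquad
\zeta_0:=\min_{\dist(\cdot,Z)\ge\eta R}\zeta,\qquad
\theta:=\min\Bigl\{\frac1{C_2},\frac{\zeta_0}{4C_2^2}\Bigr\}.
\]
Assume that $\delta\le\exp(-\sqrt{L_0})$. By \eqref{eq:gen},
\[
2dN(PU-U)(i)\le\lambda V^h_\lambda(x_i)+G_h[w](x_i).
\]
As $h\downarrow0$, we have $g^h\to g$. Also $G_h[w]\to H(\cdot,\nabla w)$
uniformly, because $w\in C^1$. Hence $(PU-U)(i)\le-\zeta(x_i)+\zeta_0/4$ for
small $h$. Using $e^t\le1+t+t^2$ for $|t|\le1$, we obtain
\begin{equation}\label{eq:onestep}
\E_i\exp\bigl(\theta(U(X_1)-U(i))\bigr)\le e^{-\theta\zeta(x_i)/2}
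\qquad\text{if }\dist(x_i,Z)\ge\eta R .
\end{equation}

Suppose that $Q=Q_{L_0}(j)$ is not a trap. Let $B'$ and $B$ be the sets of
$i\in Q$ with $\dist(x_i,Z)<R/4$ and $\dist(x_i,Z)<\eta R$, respectively. At
most one point of $Z$ lies within $2R$ of $x_j$. So these sets have diameters
at most $L_0/2$ and $2\eta L_0$.

Choose a closed interval $J$ of length $L_0/2+2$ that contains
$|i-j|_\infty\pm1$ for all $i\in B'$. Let $\omega(t)$ be the Lebesgue measure
of $[0,t]\setminus J$, and set
\[
W(i):=\theta U(i)+\tfrac12\theta\zeta_1\,\omega(|i-j|_\infty).
\]
In one step of the chain, the second term changes by at most
$\theta\zeta_1/2$. It does not change if the step starts in $B'$. By
\eqref{eq:onestep}, Lemma~\ref{lem:cross} applies with $\ell=1$, $b=2\eta L_0$
and $\Lambda=\theta(C_2+\zeta_1)$. Here $2\Lambda b=\theta\zeta_1L_0/8$ and
$\omega(L_0)\ge L_0/2-2$. The left side of \eqref{eq:desc} is therefore at most
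\[
\exp\bigl(-\theta\zeta_1L_0/8+2\sqrt{L_0}+C\bigr).
\]
For small $h$, this proves \eqref{eq:desc} for $k=0$, with
$m_0:=\theta\zeta_1/10$.

\smallskip
\emph{Step 2: choice of the next scale.}
Let $\ell=L_k$. Let $q$ be the first continued-fraction denominator of $h$ with
$q\ge6\ell^2$, and let $p'/q'$ be the preceding convergent. Then
\[
q'<6\ell^2,\qquad \frac1{2q}<|q'h-p'|<\frac1q .
\]
Set $L=L_{k+1}:=\lfloor q/6\rfloor$, so that $L\ge\ell^2$ and $q\le7L$. If $h$
is of Roth type, then $q<1/\|q'h\|_\T\le\ell^{2+o(1)}$. We claim that
\begin{equation}\label{eq:arith}
0\le n\le3L\quad\text{and}\quad\|nh\|_\T\le\ell^{-3}
\qquad\Longrightarrow\qquad n\le84L/\ell .
\end{equation}
Indeed, $|nh-np'/q'|<1/(2q')$. If $q'$ did not divide $n$, we would have
$\|nh\|_\T>1/(2q')>\ell^{-3}$. So $q'$ divides $n$, and
$\|nh\|_\T\ge n/(2qq')$. This gives \eqref{eq:arith}.

Assume that $\delta\le e^{-\sqrt\ell}$. Let $Q=Q_L(j)$, and let $B$ be the set
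of $i\in Q$ for which $Q_\ell(i)$ is a trap. Suppose that two of these traps
have images within distance $\ell^{-3}$. Applying \eqref{eq:arith} in each
coordinate shows that their centers are within distance
$84L/\ell+2\ell\le86L/\ell$. By Proposition~\ref{prop:three}, any three points
of $B$ include two that are this close. Hence $B$ is the union of two sets of
diameter at most $172L/\ell$. Since $\ell\ge1000$, this proves (a).

\smallskip
\emph{Step 3: induction.}
In the setting of Step 2, assume \eqref{eq:desc} at scale $\ell$, with
$0<m_k\le m_0$. Suppose that $Q$ is not a trap. Lemma~\ref{lem:cross} applies
with
\[
W(i):=\theta U(i)+m_k|i-j|_\infty,\qquad
\Lambda=\theta C_2+m_0,\qquad b=172L/\ell .
\]
Both $\sqrt L$ and $\ell$ are at most $L/\ell$. We thus obtain \eqref{eq:desc}
at scale $L$, with
\[
m_{k+1}:=m_k-\frac{2+348\Lambda}{L_k}.
\]
Since $\sum_k1/L_k\le2/L_0$, we have $m_k\ge m_0/2$ for all $k$ when $h$ is
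small. The condition $\delta\le\exp(-\sqrt{L_k})$ implies the same condition at
all earlier scales, so the induction reaches $L_{k+1}$. This proves (b), with
$\kappa:=m_0/(2\theta)$.
\end{proof}

\subsection{Nonexistence of correctors and the growth exponent}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:A} and \ref{ass:G}, the following holds almost
surely. If the problem is pinned, there is $h_0>0$ such that:
\begin{enumerate}[label=(\roman*)]
\item For every $h\in(0,h_0)$, we have $\osc V^h_\lambda\to\infty$ as
$\lambda\downarrow0$, and there is no bounded corrector. If $h$ is also
irrational, then \eqref{eq:erg} has no bounded solution on any single grid
$x_0+h\Z^d$.
\item For almost every $h\in(0,h_0)$, as $\lambda\downarrow0$,
\[
\lambda^{-1/3+o(1)}\le\osc V^h_\lambda\le\lambda^{-1/2+o(1)} .
\]
\item If \eqref{eq:S} holds, then for almost every $h\in(0,h_0)$,
\[
\osc V^h_\lambda=\lambda^{-1/3+o(1)},\qquad
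\|\lambda V^h_\lambda-g^h\|_\infty=\lambda^{2/3+o(1)} .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $h=p/q$ be rational. The function $\psi:=\psi_{qe_1}$ is invariant under
the shifts $he_i$. Adding $t\psi$ to the cost therefore adds $t\psi/\lambda$ to
$V^h_\lambda$, and adds $t\psi$ to $g^h$. The resulting average cost is
constant in $x$ for at most one value of $t$. So, almost surely, $g^h$ is
nonconstant for every rational $h$, and then
$\liminf_{\lambda\downarrow0}\lambda\osc V^h_\lambda>0$.

Now take $h_0$ from Proposition~\ref{prop:descent}, and let $h<h_0$ be
irrational. Fix $k\ge1$. For all small $\lambda$ we have
$\delta\le\exp(-\sqrt{L_k})$. By part (a) of that proposition, some box of
radius $L_k$ is not a trap. Part (b), at index $k-1$, then gives
\[
\osc V^h_\lambda\ge\kappa hL_k-\osc w .
\]
Since $k$ is arbitrary, the oscillation diverges.
Proposition~\ref{prop:gain}(iii) completes the proof of (i).

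For the lower bound in (ii), let $h<h_0$ be of Roth type and satisfy the
conclusion of Proposition~\ref{prop:two}. For small $\lambda$, let $k$ be the
largest index with $\delta\le\exp(-\sqrt{L_k})$, and set $L:=L_{k+1}$. As
$\lambda\downarrow0$, we have $L\to\infty$ and
\[
e^{-\sqrt L}<\delta,\qquad L\le(\log(1/\delta))^{4+o(1)},\qquad
\exp(L^{1/5})=\delta^{-o(1)} .
\]
Let $D$ be the least positive integer with
$\|Dh\|_\T\le\exp(L^{1/5})\sqrt\delta$. Since $h$ is of Roth type,
$D\ge\delta^{-1/2+o(1)}$. In particular, $D/L\to\infty$.

By Proposition~\ref{prop:two}, the first coordinates of the centers of two
traps of radius $L$ differ by at most $2L$ or by at least $D-2L$. Hence some
slab
\[
\{i\in\Z^d:\ t+2L<i\cdot e_1<t+D-2L\}
\]
contains no such center. Starting from the middle of this slab, we can apply
Proposition~\ref{prop:descent}(b) $\lfloor D/(4L)\rfloor$ times in succession
without leaving it. Thus $\osc U\ge\kappa D/5$, and
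\[
\delta/\lambda=1+\osc V^h_\lambda\ge\kappa hD/5-\osc w\ge\delta^{-1/2+o(1)} .
\]
It follows that $\delta\ge\lambda^{2/3+o(1)}$, which is the required lower
bound. The upper bounds in (ii) and (iii) come from
Proposition~\ref{prop:upper}. The last identity follows from
Proposition~\ref{prop:gain}(i).
\end{proof}

By Remark~\ref{rem:quad}, all three conclusions hold almost surely for
$\dot x=a$ with cost $q(x)+\xi(x)+\frac12|a|^2$, for any $q\in C^2(\T^d)$.

\begin{remark}[when the obstruction is absent]
Taking $n=\lceil1/h\rceil$ in \eqref{eq:upper} gives
$\osc V^h_\lambda\le C(1+h^s/\lambda)$ for every step. So the oscillation stays
bounded for $\lambda\ge h$, and for $\lambda\ge h^2$ under \eqref{eq:S}. Also,
if $1/h$ is an integer and only one grid is kept, Lemma~\ref{lem:lip} bounds
the oscillation on that grid for all $\lambda$. The theorem concerns the
equation imposed at every point, or on a grid incommensurate with the period.
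\end{remark}

\subsection{The error in the discrete gradient}

Policy improvement sees the value only through $\nabla_hV^h_\lambda$, which
stays bounded by Lemma~\ref{lem:lip}. We show that this quantity is
nevertheless wrong at leading order.

\begin{corollary}\label{cor:grad}
Under Assumptions~\ref{ass:A} and \ref{ass:G}, the following holds almost
surely. If the problem is pinned, there are $c_*,h_1>0$ such that
\[
\liminf_{\lambda\downarrow0}
\|\nabla_hV^h_\lambda-\nabla_hV_\lambda\|_{L^1(\T^d)}\ge c_*
\qquad\text{for every irrational }h<h_1 .
\]
\end{corollary}

\begin{proof}
Let $L:=L_1\ge R^2/h^2$, and take $\lambda$ so small that
$\delta\le e^{-\sqrt L}$. The function
$\tilde U(i):=(V^h_\lambda-V_\lambda)(x_i)/h$ is $C_3$-Lipschitz, and
$\osc(\tilde U-U)\le C/h$, with constants independent of $h$ and $\lambda$. Set
$\eta:=\min\{1,\kappa/(8C_3)\}$.

Suppose that $Q_L(j)$ is not a trap, and take $j'$ from
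Proposition~\ref{prop:descent}(b). Choose $z\in(2\Z)^d$ within distance $1$ of
$j'-j$, with $|z|_\infty\le L$. For small $h$,
\[
\tilde U(i)-\tilde U(i+z)\ge\kappa L/2
\qquad\text{whenever }|i-j|_\infty<\eta L .
\]
Join $0$ to $z$ by a shortest path with steps $\pm2e_l$. It has at most $dL/2$
steps. Telescoping along its translates and summing over $i$ gives
\[
(\eta L)^d\,\frac{\kappa L}2\le dL\sum_{i\in Q_{2L}(j)}|\nabla_1\tilde U(i)| .
\]
So the mean of $|\nabla_h(V^h_\lambda-V_\lambda)(x_i)|$ over $Q_{2L}(j)$ is at
least $2c_*:=\kappa\eta^d/(2d\,4^d)$. By Proposition~\ref{prop:descent}(a),
this holds for at least half of the sites $j\in Q_{L_2}(0)$. We average over
$Q_{L_2}(0)$ and then integrate over the base point $x_0\in\T^d$.
\end{proof}

\begin{remark}[order of the limits]
Assume \eqref{eq:S} and fix $\lambda$. The functions $V^h_\lambda$ are
uniformly semiconcave and converge uniformly to $V_\lambda$. Their gradients
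therefore converge in $L^1$, and the norm in Corollary~\ref{cor:grad} tends to
zero with $h$. Thus the limits $h\downarrow0$ and $\lambda\downarrow0$ do not
commute.
\end{remark}

\section{An exactly solvable one-dimensional example}\label{sec:amo}

We now show that Theorem~\ref{thm:main}(i) does not hold for all smooth pinned
problems. The example uses an entropic control cost, for which an exponential
substitution makes the scheme linear. This device goes back to Lax \cite{Lax};
see also \cite{Tod}.

\paragraph{Model problem.}
Let $d=N=1$, $b\in(0,1)$, $A=[-\bar a,\bar a]$, $f(x,a)=2a$, and
\[
c(x,a)=\log(1-b\cos2\pi x)+\frac{1+a}2\log(1+a)+\frac{1-a}2\log(1-a).
\]
For $\bar a\in[\frac12,1]$, we may take $\rho=1$, and
$\|c\|_\infty\le\log(2/(1-b))$. Let $C_0$ be the constant of
Lemma~\ref{lem:lip} for these bounds. Fix $\bar a\in[\frac12,1)$ with
$\bar a\ge\tanh(2C_0)$.

The data are analytic and satisfy Assumption~\ref{ass:A} and \eqref{eq:S}. The
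minimizing control is the projection of $-\tanh2p$ onto $A$, so it is globally
Lipschitz, as required in \cite{CK}. The problem is pinned, with
$g=\log(1-b)$, $w=0$ and $Z=\{0\}$.

\paragraph{A localization theorem.}
We use the following case of the almost localization theorem of Avila and
Jitomirskaya \cite[Definition~3.1 and Theorem~3.2]{AJ}. Let $h$ be Diophantine,
$0<\beta<1$ and $E\in\R$. Then every solution of
\begin{equation}\label{eq:dual}
\beta(\hat u_{k+1}+\hat u_{k-1})+2\cos(2\pi kh)\,\hat u_k=E\hat u_k,
\qquad k\in\Z,
\end{equation}
with $\hat u_0=1$ and $|\hat u_k|\le1+|k|$ decays exponentially. This is the
case of phase zero, whose only resonance is $k=0$.

\begin{theorem}\label{thm:amo}
Consider the model problem above.
\begin{enumerate}[label=(\roman*)]
\item If $b\le\frac12$, there is an analytic periodic corrector for every
Diophantine $h\in(0,1)$. In particular,
$\sup_\lambda\osc V^h_\lambda<\infty$.
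\item If $b>\frac12$, there is no bounded corrector for any sufficiently small
$h$.
\end{enumerate}
\end{theorem}

\begin{proof}
For the control set $[-1,1]$, the Hamiltonian is
$\log\cosh2p-\log(1-b\cos2\pi x)$. For our choice of $A$, it is given by the
same formula when $|p|\le C_0$. With either control set, a bounded corrector
has $|\gamma|\le\|c\|_\infty$, by the comparison argument in
Proposition~\ref{prop:gain}(iii). Lemma~\ref{lem:lip} then gives
$|\nabla_hv|\le C_0$. Neither argument uses Lipschitz continuity in $a$. So the
two problems have the same bounded correctors.

For $u:=e^{-2v/h}$, a direct computation gives
\[
\log\cosh(2\nabla_hv(x))-h\Delta_hv(x)=\log\frac{u(x+h)+u(x-h)}{2u(x)} .
\]
With $E:=2e^{-\gamma}$ and $\beta:=Eb/2$, equation \eqref{eq:erg} becomes the
almost Mathieu equation
\begin{equation}\label{eq:amo}
u(x+h)+u(x-h)=(E-2\beta\cos2\pi x)\,u(x).
\end{equation}

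To prove (i), send an even probability measure $\mu$ on $\T$ to the
normalization of
\[
(1-b\cos2\pi x)^{-1}\bigl(\mu(\cdot+h)+\mu(\cdot-h)\bigr).
\]
This map is weak-$*$ continuous, so it has a fixed point by the
Schauder--Tychonoff theorem. The fixed point $\mu$ solves \eqref{eq:amo} in the
sense of measures, for some $E>0$ and $\beta=Eb/2$. It cannot be the Dirac mass
at $0$. Comparing total masses therefore gives $2>E(1-b)$, and hence
\[
\beta<\frac b{1-b}\le1 .
\]
The Fourier coefficients of $\mu$ are real, solve \eqref{eq:dual}, and satisfy
$|\hat\mu_k|\le\hat\mu_0=1$. They decay exponentially, so $\mu$ has an analytic
density $u\ge0$. By \eqref{eq:amo}, the zero set of $u$ is invariant under the
irrational rotation by $h$. Since $u\not\equiv0$, this set is empty. Thus
$v=-\frac h2\log u$ is an analytic corrector.

To prove (ii), suppose that a bounded corrector exists. By
Proposition~\ref{prop:gain}, $\gamma$ is close to $\log(1-b)$ when $h$ is
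small. So $\beta=be^{-\gamma}$ is close to $b/(1-b)$, and in particular
$\beta>1$. Put $u_n:=u(x+nh)$ and
\[
y_n(x):=u_0u_n\sum_{k=0}^{n-1}\frac1{u_ku_{k+1}} .
\]
Since $u$ is bounded above and away from zero, $\|y_n\|_\infty\le Cn$. On the
other hand,
\[
y_0=0,\qquad y_1=1,\qquad
y_{n+1}+y_{n-1}=\bigl(E-2\beta\cos2\pi(x+nh)\bigr)y_n .
\]
As in Herman's argument \cite{Her}, $y_n$ is therefore a trigonometric
polynomial whose top coefficient has modulus $\beta^{n-1}$. Hence
$\|y_n\|_\infty\ge\beta^{n-1}$, a contradiction.
\end{proof}

\section{Conclusion}

For typical pinned periodic problems, the semi-discrete scheme approximates the
optimal average cost but has no bounded corrector for any small step. An
undiscounted policy iteration built on it therefore has no bounded fixed point.
Under \eqref{eq:S} and for almost every small step, the discounted values have
oscillation $\lambda^{-1/3+o(1)}$ in every dimension. For analytic costs, both
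existence and nonexistence of correctors occur.

Several questions remain. We have not determined the exact exponent without
\eqref{eq:S}, and the threshold $h_0$ depends on the cost and is not explicit.
The exponent $1/20$ in Assumption~\ref{ass:G} is not optimized. Our lower
bounds for irrational steps do not cover problems that are not pinned, such as
those whose optimal long-run motion winds around the torus.

\begin{thebibliography}{99}

\bibitem{ACS} S.~N. Armstrong, P.~Cardaliaguet and P.~E. Souganidis.
Error estimates and convergence rates for the stochastic homogenization of
Hamilton--Jacobi equations. \emph{J. Amer. Math. Soc.} 27 (2014), 479--540.

\bibitem{AJ} A.~Avila and S.~Jitomirskaya.
Almost localization and almost reducibility.
\emph{J. Eur. Math. Soc.} 12 (2010), 93--131. Numbering as in arXiv:0805.1761.

\bibitem{BS} G.~Barles and P.~E. Souganidis.
Convergence of approximation schemes for fully nonlinear second order
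equations. \emph{Asymptotic Anal.} 4 (1991), 271--283.

\bibitem{BC} P.~Bernard and G.~Contreras.
A generic property of families of Lagrangian systems.
\emph{Ann. of Math.} 167 (2008), 1099--1108.

\bibitem{Bj} K.~Bjerkl\"ov.
Dynamics of the quasi-periodic Schr\"odinger cocycle at the lowest energy in
the spectrum. \emph{Comm. Math. Phys.} 272 (2007), 397--442.

\bibitem{CK} N.~Cho and Y.~Kim.
Policy iteration for stationary discounted Hamilton--Jacobi--Bellman equations:
a viscosity approach. arXiv:2604.10191, 2026.

\bibitem{CS} V.~Chulaevsky and S.~Sodin.
Anderson localisation in stationary ensembles of quasiperiodic operators.
arXiv:1906.05752, 2019.

\bibitem{QP} \emph{Correctors for one-dimensional stationary Hamilton--Jacobi
equations in quasi-periodic environments.} Preprint, arXiv:2612.28511, 2026.

\bibitem{DFIZ} A.~Davini, A.~Fathi, R.~Iturriaga and M.~Zavidovique.
Convergence of the solutions of the discounted Hamilton--Jacobi equation.
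\emph{Invent. Math.} 206 (2016), 29--55.

\bibitem{vDK} H.~von Dreifus and A.~Klein.
A new proof of localization in the Anderson tight binding model.
\emph{Comm. Math. Phys.} 124 (1989), 285--299.

\bibitem{FS} J.~Fr\"ohlich and T.~Spencer.
Absence of diffusion in the Anderson tight binding model for large disorder or
low energy. \emph{Comm. Math. Phys.} 88 (1983), 151--184.

\bibitem{Her} M.~R. Herman.
Une m\'ethode pour minorer les exposants de Lyapounov et quelques exemples
montrant le caract\`ere local d'un th\'eor\`eme d'Arnold et de Moser sur le
tore de dimension 2. \emph{Comment. Math. Helv.} 58 (1983), 453--502.

\bibitem{HTZ} B.~Hu, S.~N.~T. Tu and J.~Zhang.
Polynomial convergence rate for quasi-periodic homogenization of
Hamilton--Jacobi equations and application to ergodic estimates.
arXiv:2405.11516, 2024.

\bibitem{Ishii} H.~Ishii.
Almost periodic homogenization of Hamilton--Jacobi equations. In
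\emph{International Conference on Differential Equations (Berlin, 1999)},
World Scientific, 2000, 600--605.

\bibitem{KKCK} M.~Kim, Y.~Kim, N.~Cho and Y.~Kim.
Monotone neural policy iteration for high-dimensional first-order
Hamilton--Jacobi--Bellman equations. arXiv:2605.07116, 2026.

\bibitem{Lax} P.~D. Lax.
Weak solutions of nonlinear hyperbolic equations and their numerical
computation. \emph{Comm. Pure Appl. Math.} 7 (1954), 159--193.

\bibitem{LPV} P.-L. Lions, G.~Papanicolaou and S.~R.~S. Varadhan.
Homogenization of Hamilton--Jacobi equations. Unpublished manuscript, 1987.

\bibitem{LS} P.-L. Lions and P.~E. Souganidis.
Correctors for the homogenization of Hamilton--Jacobi equations in the
stationary ergodic setting. \emph{Comm. Pure Appl. Math.} 56 (2003),
1501--1524.

\bibitem{Mane} R.~Ma\~n\'e.
Generic properties and problems of minimizing measures of Lagrangian systems.
\emph{Nonlinearity} 9 (1996), 273--310.

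\bibitem{TTZ} W.~Tang, H.~V. Tran and Y.~P. Zhang.
Policy iteration for the deterministic control problems---a viscosity approach.
\emph{SIAM J. Control Optim.} 63 (2025), 375--401.

\bibitem{Tod} E.~Todorov.
Efficient computation of optimal actions.
\emph{Proc. Natl. Acad. Sci. USA} 106 (2009), 11478--11483.

\bibitem{Tran} H.~V. Tran.
\emph{Hamilton--Jacobi Equations: Theory and Applications.}
Graduate Studies in Mathematics 213, American Mathematical Society, 2021.

\end{thebibliography}

\end{document}
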